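\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mimp}{\mathrel{-\!\!*}}
\newcommand{\sept}{\mathrel{-\!\circledast}}
\newcommand{\emp}{\top^*}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\QF}{\mathrm{QF}}
\newcommand{\f}[1]{\mathsf{#1}}

\begin{document}

\title{Completeness for Concrete Separation Logics:\\
A Classification of One-field Heap Disciplines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Separation logic (SL) is sometimes interpreted over a restricted class of
heaps, such as the acyclic ones, and the magic wand then ranges over that class
only. We ask which of these concrete semantics admit a sound and complete proof
system. We consider finite heaps with one pointer per cell, in which every value
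is an address, and we answer the question for every class of such heaps that is
closed under renaming, subheaps and unions of unconnected heaps. First-order SL
is decidable if the class omits some list and some spider (a bundle of two-cell
lists with a common end). Quantifier-free SL is decidable in that case, and also
if the class is defined by bounds on reference counts, possibly with a ban on
two-cell cycles. In all remaining cases true arithmetic reduces to validity, so
no effective proof system is sound and complete. In particular, forbidding
cycles turns quantifier-free SL, with no inductive predicates, from a
PSPACE-complete logic into a non-arithmetical one. This last result holds for
any number of fields.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Separation logic (SL)~\cite{reynolds} describes the memory of a program by a
points-to predicate $\mapsto$ and two connectives: the conjunction $*$ splits a
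heap, and the magic wand $\mimp$ quantifies over its extensions. Proof methods
for this assertion language have been developed for two kinds of semantics. In
an abstract semantics the notion of heap is relaxed, and completeness is within
reach. H\'ou and Tiu~\cite{houtiu} give a complete labelled calculus for a
first-order abstract separation logic, FOASL, and de Boer and
Hiep~\cite{deboer} axiomatise a hybrid extension of first-order SL. In a
concrete semantics heaps are finite partial functions. The calculi designed for
all connectives in this setting~\cite{leepark,hgt} are incomplete.

For the class of \emph{all} finite heaps, the limits of completeness are well
understood. The quantifier-free logic is PSPACE-complete~\cite{cyo} and has a
complete axiomatisation~\cite{dlmax}. The first-order logic is not recursively
enumerable, with two fields per cell~\cite{cyo} or with one~\cite{bdl}, even
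when only two variables are used~\cite{demrideters}. Adding the list segment
predicate already makes the quantifier-free logic undecidable~\cite{dlmreach}.

There are other concrete semantics, however. Section~5 of~\cite{houtiu} collects
several and approximates each of them by a FOASL theory. One of them, due to
Thakur et al.~\cite{thakur}, admits only acyclic heaps. Such a restriction
changes the meaning of $\mimp$, because an extension counts only if the combined
heap is admissible. Hence the decision procedures and the undecidability proofs
just mentioned do not automatically carry over. This leaves a basic question
open: which concrete semantics can be captured exactly, and which can only be
approximated?

In this paper we answer the question for all \emph{heap disciplines}. These are
the classes of finite one-field heaps obtained by forbidding any set, finite or
infinite, of connected patterns. Call a discipline \emph{narrow} if it omits some
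list and some spider. Call it a \emph{counting discipline} if it is given by
bounds on the number of pointers into a location, possibly with a ban on
two-cell cycles. Theorem~\ref{thm:main} states the following.
\begin{itemize}
\item First-order SL over a discipline is decidable if the discipline is narrow.
\item Quantifier-free SL over a discipline is decidable if the discipline is
narrow or counting.
\item In every other case, true arithmetic reduces to validity in the logic
concerned.
\end{itemize}
The decidability of quantifier-free SL is therefore fragile. It survives a ban on
sharing, and a ban on cycles of length one or two. It is lost if we ban cycles of
length three, or all cycles. For acyclic heaps, no recursively enumerable theory
makes the calculus of~\cite{houtiu} sound and complete, even on formulae without
quantifiers or inductive predicates. We prove this consequence for any number of
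fields. The classification itself concerns one field, and throughout the paper
every value is an address and there is no pointer arithmetic.

Several ingredients come from earlier work. Comparing cardinalities with $\mimp$
is an idea of Brochenin et al.~\cite{bdl}. Marking an unnamed location by a cell
whose address is a program variable is due to Demri et al.~\cite{dlmreach}, whose
undecidability theorem is the closest predecessor of ours. They inspect the
marked locations with the list segment predicate. We have no additional
predicate. The only new information is that certain extensions fail, and we have
to exploit it for an arbitrary set of forbidden patterns. Our upper bounds use
the threshold arguments of~\cite{cyo,lozes}, and a translation into Presburger
arithmetic like that of Dal Zilio et al.~\cite{dalzilio} for a spatial logic of
trees.

Section~\ref{sec:sl} defines disciplines and their logics, and
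Section~\ref{sec:dec} treats the decidable cases. In Section~\ref{sec:obs} we
show how failed extensions reveal the shape of small heaps.
Section~\ref{sec:arith} encodes arithmetic and completes the classification, and
Section~\ref{sec:variants} applies it to semantics from the literature. The
longer proofs are given in full in the appendices.

\section{Separation Logic over Heap Disciplines}
\label{sec:sl}

Fix a countably infinite set $\Loc$ of locations. A \emph{heap} is a finite
partial function $h:\Loc\rightharpoonup\Loc$. We view it as a set of \emph{cells}
$u\to v$, with \emph{address} $u$ and \emph{target} $v$, and we write $\epsilon$
for the empty heap. The locations of $h$ are the elements of
$\dom(h)\cup\ran(h)$. The heap \emph{touches} these and \emph{avoids} all others.
If $u\to v$ is a cell then $u$ is a \emph{predecessor} of $v$, and the number of
predecessors of $v$ is its \emph{in-degree}. A \emph{leaf} is an allocated
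location with no predecessor. A \emph{loop} is a cell $u\to u$. If $g$ and $h$
have no location in common, their union is called their \emph{sum} and is written
$g+h$.

Connectivity refers to the underlying undirected graph. A connected heap with
$m\geq 1$ cells either has $m$ locations and exactly one cycle, or has $m+1$
locations and no cycle. In the second case it is a \emph{tree}, and its only
unallocated location is its \emph{root}. We use the following shapes, in which
all the displayed locations are distinct:
\begin{description}
\item[list $P_n$:] $u_0\to u_1\to\cdots\to u_n$, where $n\geq 1$.
\item[star:] cells $u_i\to r$ for $1\leq i\leq n$. The star with two cells is
called $V$.
\item[spider:] cells $w_i\to u_i\to r$ for $1\leq i\leq n$. It has $n$
\emph{legs}.
\item[matching $rP_1$:] a sum of $r\geq 0$ copies of $P_1$.
\end{description}

\begin{definition}[Discipline]
A \emph{discipline} is a class $\C$ of heaps that contains $\epsilon$ and is
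closed under permutations of $\Loc$, subheaps and sums. An \emph{obstruction} is
a heap outside $\C$ whose proper subheaps all belong to $\C$.
\end{definition}

Obstructions are connected, by closure under sums. So the disciplines are exactly
the classes obtained by forbidding, as subheaps, all copies of some non-empty
connected heaps.

\begin{definition}[Narrow, broad, counting]
A discipline is \emph{broad} if it contains all lists or contains all spiders.
Otherwise it is \emph{narrow}. A discipline is \emph{counting} if there are
$d_0,d_1,d_2\in\mathbb{N}\cup\{\infty\}$ such that it consists of all heaps, or
of all heaps without a $2$-cycle, that obey these bounds: an unallocated location
has in-degree at most $d_0$, a location that points to another location has
in-degree at most $d_1$, and a location that points to itself has in-degree at
most $d_2$.
\end{definition}

Note that every broad discipline contains $P_2$. Formulae are generated by
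\[
A ::= \emp \mid \bot \mid x=y \mid x\mapsto y \mid A\Rightarrow A \mid A*A
\mid A\mimp A \mid \exists x.A,
\]
and the other classical operators are defined as usual. Given a discipline $\C$,
the composition $g\circ h$ is the union of $g$ and $h$. It is defined iff their
domains are disjoint \emph{and the union belongs to $\C$}. A \emph{store} $s$
maps finitely many variables to locations. Table~\ref{tab:sem} gives the
semantics.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}c@{\quad}l}
$s,h\Vdash\emp$ & iff & $h=\epsilon$\\
$s,h\Vdash x=y$ & iff & $s(x)=s(y)$\\
$s,h\Vdash x\mapsto y$ & iff & $h$ consists of the single cell $s(x)\to s(y)$\\
$s,h\Vdash A*B$ & iff & $h=h_1\circ h_2$ for some $h_1,h_2$ with
$s,h_1\Vdash A$ and $s,h_2\Vdash B$\\
$s,h\Vdash A\mimp B$ & iff & $s,h\circ g\Vdash B$ whenever $h\circ g$ is defined
and $s,g\Vdash A$\\
$s,h\Vdash\exists x.A$ & iff & $s[u/x],h\Vdash A$ for some $u\in\Loc$
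\end{tabular}
\medskip
\caption{Semantics over a discipline $\C$. All heaps range over $\C$, and $\bot$
and $\Rightarrow$ are classical.}
\label{tab:sem}
\end{table}

We write $A\sept B$ for $\neg(A\mimp\neg B)$ and read it as ``one \emph{can add} a
heap satisfying $A$ so that the result satisfies $B$''. This phrase always
includes the requirement that the result is in $\C$. The formula $A*\top$ says
that some subheap satisfies $A$, and $\neg\emp*\cdots*\neg\emp$ bounds the number
of cells from below.

A formula is \emph{valid} if it holds for all stores defined on its free
variables and all $h\in\C$. We write $\FO(\C)$ for the set of valid formulae and
$\QF(\C)$ for the set of valid quantifier-free formulae. Such a set is called
\emph{hard} if the first-order theory of $(\mathbb{N},+,\cdot)$ many-one reduces
to it. A hard set is not arithmetical, so it is not the set of theorems of any
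effective proof system.

\begin{example}
The class of all heaps is a broad counting discipline, and so is the class of
injective heaps. The acyclic heaps form a broad discipline. It is not counting,
because a counting discipline that contains $P_2$ contains all lists and all
cycles of length at least three.
\end{example}

\section{Decidable Disciplines}
\label{sec:dec}

In a counting discipline, a quantifier-free formula cannot detect how cells are
linked at unnamed locations. The usual small-model argument therefore applies.

\begin{theorem}
\label{thm:counting}
If $\C$ is a counting discipline, then $\QF(\C)$ is in PSPACE.
\end{theorem}

\begin{proof}
Fix a store and let $X$ be its set of values. The \emph{kind} of a cell is
obtained by replacing each location outside $X$ with a symbol $\bullet$. Write
$h\sim_n h'$ if each kind occurs equally often in $h$ and $h'$, or at least $n$
times in both. Let $r\geq 2$ exceed all the finite bounds $d_i$. Atoms have rank
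$r$. The rank of $A*B$ is the sum of the ranks of $A$ and $B$, and the rank of
$A\Rightarrow B$ and of $A\mimp B$ is their maximum. We show by induction that
heaps $h\sim_n h'$ in $\C$ agree on formulae of rank at most $n$. Atoms and
$\Rightarrow$ are immediate.

Suppose that $h\sim_{p+q}h'$ and $h=h_1\circ h_2$. We split each kind in $h'$ as
follows. If $h_1$ has fewer than $p$ cells of that kind, give $h_1'$ the same
number. Otherwise, if $h_2$ has fewer than $q$, give $h_2'$ the same number.
Otherwise give $h_1'$ exactly $p$. Then $h_1\sim_p h_1'$ and $h_2\sim_q h_2'$,
which settles the case of $*$.

Suppose that $h\sim_n h'$ with $n\geq r$, and that $h\circ g$ is defined. Obtain
$g'$ from $g$ by renaming its locations outside $X$ to new ones that $h'$ avoids.
Then $g$ and $g'$ satisfy the same formulae, the domains of $h'$ and $g'$ are
disjoint, and $h'\cup g'\sim_n h\circ g$. It remains to check that
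$h'\cup g'\in\C$. A location outside $X$ is touched by at most one of $h'$ and
$g'$, so it obeys its bound. A location in $X$ is subject to the same bound in
$h'\cup g'$ as in $h\circ g$. Its in-degree is equal in the two heaps, or is at
least $r$ in both, and in that case the bound is $\infty$. Finally, a $2$-cycle
with one cell from each of $h'$ and $g'$ lies within $X$, so it also occurs in
$h\circ g$. This settles the case of $\mimp$.

Every $g$ has a subheap $g_0\sim_n g$ with at most $n(|X|+1)^2$ cells. If
$h\circ g$ is defined, then so is $h\circ g_0$, and $h\circ g_0\sim_n h\circ g$.
Hence the initial heap and all extensions can be taken to be of polynomial size,
and recursive evaluation uses polynomial space.\qed
\end{proof}

In a narrow discipline, a connected heap can be large only by having many leaves.
The next two lemmas are proved in Appendix~\ref{app:narrow}.

\begin{lemma}
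\label{lem:core}
Let $\C$ be narrow. Then membership in $\C$ is decidable, and there are numbers
$b$ and $N_0$ with the following properties.
\begin{enumerate}
\item In a connected heap of $\C$, at most $b$ locations have a predecessor.
\item If $h\in\C$ has at least $N_0$ leaves pointing to $u$, and $h$ avoids $w$,
then $h\cup\{w\to u\}\in\C$.
\end{enumerate}
\end{lemma}

Call a leaf \emph{spare} if it is not a value of the store.

\begin{lemma}
\label{lem:leaf}
Let $\C$ be narrow. From a formula $A$ one can compute a number $N(A)\geq N_0$
with the following property. Suppose that $h\in\C$ has at least $N(A)$ spare
leaves pointing to $u$, and that $w$ is neither a location of $h$ nor a value of
$s$. Then $s,h\Vdash A$ iff $s,h\cup\{w\to u\}\Vdash A$.
\end{lemma}

\begin{theorem}
\label{thm:narrow}
If $\C$ is a narrow discipline, then $\FO(\C)$ is decidable.
\end{theorem}

\begin{proof}
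A formula $F$ is valid iff the sentence $\top\mimp\forall\vec x.F$ holds at
$\epsilon$. Let this sentence use $k$ variables. Consider a subformula
$A\mimp B$, evaluated at $h$, and an extension $g$. If some $u$ has more than
$N(A)+N(B)+b+k$ predecessors in $g$, then more than $N(A)+N(B)$ of them are spare
leaves of $h\circ g$, and hence of $g$. By Lemma~\ref{lem:leaf}, deleting one of
these changes neither the truth of $A$ at $g$ nor that of $B$ at $h\circ g$. So
every wand may be restricted to extensions of computably bounded in-degree. All
heaps met during the evaluation then have bounded in-degree. By
Lemma~\ref{lem:core}, their components have at most $M$ cells, for a computable
$M$.

Label the locations by the variables that denote them, and regard a labelled
location that the heap avoids as a component without cells. There are finitely
many isomorphism types of labelled components in $\C$ with at most $M$ cells, and
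we can list them. A pair $(s,h)$ is determined up to renaming by the vector that
counts its components of each type. The vectors that arise are those in which
each variable of the store occurs exactly once.

A decomposition $h=h_1\circ h_2$ is described in the same way, by a vector of
components whose cells have two colours. The vectors of $(s,h)$, $(s,h_1)$ and
$(s,h_2)$ are linear functions of it. Forgetting a variable is also a linear
function, and the atoms and the bounds on in-degree are linear conditions. Thus
the restricted semantics translates, clause by clause, into Presburger
arithmetic, which is decidable.\qed
\end{proof}

\section{Observing Small Heaps}
\label{sec:obs}

We now show that quantifier-free formulae can see unnamed locations in every
broad discipline that is not counting.

\begin{definition}[Observable test]
A \emph{test} is a property of a tuple $\vec u$ of locations and a heap $h\in\C$
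that holds only for heaps with boundedly many cells. It is \emph{observable} if
there is a quantifier-free formula $A(\vec x,\vec z)$ such that, for every
$h\in\C$ and every store $s$ that gives distinct values to $\vec z$, we have
$s,h\Vdash A$ iff the test holds of $s(\vec x)$ and $h$.
\end{definition}

The heap is allowed to touch the values of the auxiliary variables $\vec z$. This
matters because tests will be used under $\mimp$, where we do not control the
heap. When designing a test, however, we may assume that these values are fresh.

\begin{lemma}[Fresh names]
\label{lem:fresh}
Suppose that a quantifier-free formula $A(\vec x,\vec z)$ expresses a test
whenever the values of $\vec z$ are distinct, differ from those of $\vec x$, and
are avoided by $h$. Then the test is observable.
\end{lemma}

\begin{proof}
Let the test hold only for heaps with at most $n$ cells, and put
$t=2n+|\vec x|$. Take $2t+1$ disjoint copies of $\vec z$, all with distinct
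values. If $h$ has at most $n$ cells, then at most $t$ copies contain a location
of $h$ or a value of $\vec x$. So the test holds iff $h$ has at most $n$ cells
and $A$ is true for a majority of the copies.\qed
\end{proof}

Observable tests can be combined by $*$, by $\sept$, and by Boolean operations
within a size bound. By Lemma~\ref{lem:fresh}, we may introduce fresh names at
each step.

\begin{example}
Take the acyclic heaps. A single cell has address $x$ iff the cell $x\to z$, with
$z$ fresh, cannot be added. If $y$ is unallocated, then $y$ is reachable from $x$
iff the cell $y\to x$ cannot be added. So a formula can tell that the cells
$x\to u$ and $u'\to y$ meet at an unnamed location $u=u'$. Over all heaps, the
proof of Theorem~\ref{thm:counting} shows that this is impossible.
\end{example}

In general an extension may fail for many reasons, and the tests have to exclude
the unintended ones. This is done in Appendix~\ref{app:obs}.

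\begin{lemma}[Basic tests]
\label{lem:obs}
Let $\C$ be broad and not counting. Then the following \emph{basic tests} are
observable:
\begin{enumerate}
\item $h$ is a single cell with address $x$;
\item $h$ is a single cell with target $x$;
\item $h$ is a copy of $Q$, for each $Q\in\{P_1,2P_1,P_2,P_3\}$;
\item $h$ is a copy of $V$, provided that $\C$ contains all spiders.
\end{enumerate}
\end{lemma}

With quantifiers, the basic tests are of course definable over every discipline.

\section{Encoding Arithmetic}
\label{sec:arith}

We store numbers in heaps called \emph{registers}. A register is a list with
named ends if $\C$ contains all lists, and a star with a named root otherwise.
The wand lets us compare the size of a matching with the value of a register. We
then obtain a product as the largest total size of a bounded number of pieces,
each of bounded size. The formulae are constructed in Appendix~\ref{app:reg}.

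\begin{lemma}[Registers]
\label{lem:reg}
Let $\C$ be broad. There is $\delta\in\{0,1\}$ for which the following holds.
Given $p$, one can compute formulae $\f{Reg}_i$, $\f{Env}$ and $\f{Prod}_{ijl}$,
for distinct $i,j,l\in\{1,\dots,p\}$. They are built from the basic tests without
quantifiers, using variables called \emph{names} that include $x_1,\dots,x_p$.
Let the names have distinct values, and call a heap that satisfies $\f{Reg}_i$ an
\emph{$i$-register}. Each $i$-register avoids $x_j$ for $j\neq i$ and has a
\emph{value} in $\{2,3,\dots\}$. Moreover:
\begin{enumerate}
\item Let $h$ be a sum of registers with distinct indices other than $i$. If $X$
is an $i$-register and $h\circ X$ satisfies $\f{Env}$, then $h\circ X$ is the sum
$h+X$. There is such an $X$ of every value.
\item Let $\f{Drop}_i\,A$ be $\f{Reg}_i*(\text{``avoids $x_i$''}\land A)$. If $X$
is an $i$-register, then $X+g$ satisfies $\f{Drop}_i\,A$ iff $g$ satisfies $A$.
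\item The sum of an $i$-, a $j$- and an $l$-register, with respective values
$k,m,n$, satisfies $\f{Prod}_{ijl}$ iff $n<(k+\delta)m$.
\end{enumerate}
\end{lemma}

We can now prove the main result.

\begin{theorem}[Classification]
\label{thm:main}
Let $\C$ be a discipline of one-field heaps.
\begin{enumerate}
\item $\FO(\C)$ is decidable if $\C$ is narrow, and hard otherwise.
\item $\QF(\C)$ is decidable if $\C$ is narrow or counting, and hard otherwise.
\end{enumerate}
In particular, each of these logics has an effective, sound and complete proof
system exactly in the cases listed as decidable.
\end{theorem}

\begin{proof}
Decidability is given by Theorems~\ref{thm:counting} and~\ref{thm:narrow}. Let
$\C$ be broad, and consider the structure $\mathcal{M}=(\{2,3,\dots\},R)$, where
$R(k,m,n)$ means $n<(k+\delta)m$. In $\mathcal{M}$, the relation $m\leq m'$ is
defined by
\[
\forall k,n.\ R(k,m,n)\Rightarrow R(k,m',n).
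\]
Hence equality, the successor function and every constant are definable. The
least $n$ with $\neg R(k,m,n)$ is $(k+\delta)m$. By commutativity this defines all
products except possibly $2\cdot 2$, which is a constant. Addition is then given
by Robinson's identity~\cite{robinson}: for $z>0$,
\[
x+y=z \quad\text{iff}\quad (xz+1)(yz+1)=z^2(xy+1)+1 .
\]
Representing $n$ by $n+2$, we obtain a reduction of true arithmetic to the theory
of $\mathcal{M}$.

Let $\sigma$ be a sentence about $\mathcal{M}$. Using the above definition of
equality, we may assume that all its atoms have the form $R(v_i,v_j,v_l)$ with
$i,j,l$ distinct. We may also assume that its bound variables $v_1,\dots,v_p$ are
distinct. The translation $\dagger$ commutes with the Boolean connectives, and
\[
(\exists v_i.\varphi)^\dagger=\f{Reg}_i\sept(\f{Env}\land\varphi^\dagger).
\]
An atom $R(v_i,v_j,v_l)$ becomes $\f{Prod}_{ijl}$, preceded by $\f{Drop}_t$ for
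every other variable $v_t$ in scope. By Lemma~\ref{lem:reg} and induction, a sum
of registers, one for each variable in scope, satisfies $\varphi^\dagger$ iff
their values satisfy $\varphi$.

Replace the basic tests in $\sigma^\dagger$ by their first-order definitions, or,
if $\C$ is not counting, by the quantifier-free formulae of Lemma~\ref{lem:obs}.
Let $D$ say that all free variables of the result have distinct values. Then
$\sigma$ is true in $\mathcal{M}$ iff $D\land\emp\Rightarrow\sigma^\dagger$ is
valid.\qed
\end{proof}

If membership in $\C$ is decidable, then Table~\ref{tab:sem} can be transcribed
into arithmetic by coding finite heaps as numbers. For such disciplines, the hard
logics are many-one equivalent to true arithmetic.

\section{Consequences for Variants of Separation Logic}
\label{sec:variants}

Table~\ref{tab:ex} lists some instances of Theorem~\ref{thm:main}. We now relate
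the theorem to the semantics discussed in~\cite[Section~5]{houtiu}.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Discipline & First-order & Quantifier-free\\
\hline
all heaps & hard~\cite{bdl} & in PSPACE~\cite{cyo}\\
in-degree at most $d$, for a fixed $d\geq 1$ & hard & in PSPACE\\
no cycle of length $1$ or $2$ & hard & in PSPACE\\
\hline
no cycle of length $3$ & hard & hard\\
acyclic heaps & hard & hard\\
sums of lists & hard & hard\\
no $P_3$ & hard & hard\\
\hline
no $P_2$ & decidable & decidable\\
components of bounded size & decidable & decidable\\
\hline
\end{tabular}
\medskip
\caption{Validity over selected disciplines.}
\label{tab:ex}
\end{table}

\subsection{Reynolds's Semantics}

The discipline of all heaps is Reynolds's semantics in the version where all
values are addresses, as in Vafeiadis and Parkinson's logic~\cite{vp}. For it,
Theorem~\ref{thm:main} recovers known results. The theorem also shows how far
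they extend. Among the disciplines that admit lists of every length, none has an
axiomatisable first-order logic, and exactly the counting ones have an
axiomatisable quantifier-free logic.

\subsection{Thakur et al.'s SL}

Thakur et al.~\cite{thakur} work with acyclic heaps, and H\'ou and Tiu approximate
this restriction by axioms for a path predicate. We keep the restriction, and use
the language of Section~\ref{sec:sl}, which has unrestricted negation but neither
$\mathit{nil}$ nor a list predicate. The result extends to cells
$u\to(v_1,\dots,v_k)$ with $k$ fields, where a heap is acyclic if the edges from
each $u$ to its $v_1,\dots,v_k$ form no directed cycle.

\begin{corollary}
\label{cor:acyclic}
For every $k\geq 1$, validity of quantifier-free SL over the acyclic heaps with
$k$ fields is hard.
\end{corollary}

\begin{proof}
The case $k=1$ is an instance of Theorem~\ref{thm:main}. For $k>1$, call a cell
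\emph{plain} if all its fields are equal. The heaps made of plain cells form a
copy of the one-field model. So it suffices to show that plainness is observable,
since we can then restrict the initial heap and every wand to such heaps.
Lemma~\ref{lem:fresh} holds with $(k+1)n$ in place of $2n$.

A single cell has address $x$ iff the plain cell from $x$ to a fresh name cannot
be added. An unallocated $z$ is reachable from $x$ iff the plain cell from $z$ to
$x$ cannot be added. A single cell whose address is not $z$ points to $z$ iff one
can add a cell with a fresh address $x$ so that $z$ is reachable from $x$ in the
result, but not in the new cell alone.

Now let $c$ be a single cell and let $x,z,z'$ be fresh. We ask whether one can add
three cells $e,q,q'$ as follows. The cell $e$ has address $x$, and the addresses
of $q$ and $q'$ are not among $x,z,z'$. Of the three cells, exactly $q$ points to
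$z$ and exactly $q'$ points to $z'$. The location $z$ is reachable from $x$ in
$\{e,c,q\}$ but not in $\{e,q\}$, and the same holds for $z'$ and $q'$. The four
cells are distinguished by the names they touch, so this is observable. The
conditions force $c$ to point to the addresses of both $q$ and $q'$, which
differ. Conversely, if $c$ has two different targets, then plain cells $e,q,q'$
meet the conditions.\qed
\end{proof}

Consequently no recursively enumerable theory, whatever auxiliary predicates it
uses, makes the calculus of~\cite{houtiu} prove exactly the quantifier-free
formulae that are valid over acyclic heaps.

\subsection{Lee and Park's SL}

H\'ou and Tiu read the original rules of Lee and Park~\cite{leepark} as saying
that two cells with the same address always agree. One way to realise this is to
let the heaps be the finite subheaps of a single, arbitrary function
$f:\Loc\to\Loc$. This class need not be closed under renaming, so
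Theorem~\ref{thm:main} does not cover it. A standard argument applies instead. A
heap is determined by its domain, so $*$ and $\mimp$ are definable in the weak
monadic second-order logic of $f$. Validity over all $f$ is therefore decidable,
by Rabin's theorem that the weak monadic theory of one unary function is
decidable~\cite{rabin}.

\section{Conclusion}

We have determined, for every discipline of one-field heaps, whether its
first-order and its quantifier-free separation logic can be completely
axiomatised. Each of these logics is either decidable or at least as hard as true
arithmetic. For the first-order logic, lists and spiders are the only sources of
hardness. For the quantifier-free logic they are harmless precisely under
counting disciplines. Under other restrictions, such as acyclicity, approximation
by theories in the manner of~\cite{houtiu} cannot be made exact. We have not
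classified classes that are not closed under sums, nor disciplines with several
fields beyond Corollary~\ref{cor:acyclic}.

\begin{thebibliography}{99}

\bibitem{deboer} F.~S. de Boer and H.-D.~A. Hiep. First-order hybrid separation
logic. \emph{J. Automated Reasoning}, 69:26, 2025.

\bibitem{bdl} R.~Brochenin, S.~Demri, and \'E.~Lozes. On the almighty wand.
\emph{Information and Computation}, 211:106--137, 2012.

\bibitem{cyo} C.~Calcagno, H.~Yang, and P.~W. O'Hearn. Computability and
complexity results for a spatial assertion language for data structures. In
\emph{FSTTCS}, 2001.

\bibitem{dalzilio} S.~Dal Zilio, D.~Lugiez, and C.~Meyssonnier. A logic you can
count on. In \emph{POPL}, 2004.

\bibitem{demrideters} S.~Demri and M.~Deters. Expressive completeness of
separation logic with two variables and no separating conjunction. In
\emph{CSL-LICS}, 2014.

\bibitem{dlmreach} S.~Demri, \'E.~Lozes, and A.~Mansutti. The effects of adding
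reachability predicates in quantifier-free separation logic. arXiv:1810.05410.

\bibitem{dlmax} S.~Demri, \'E.~Lozes, and A.~Mansutti. A complete axiomatisation
for quantifier-free separation logic. arXiv:2006.05156.

\bibitem{hgt} Z.~H\'ou, R.~Gor\'e, and A.~Tiu. Automated theorem proving for
assertions in separation logic with all connectives. In \emph{CADE}, 2015.

\bibitem{houtiu} Z.~H\'ou and A.~Tiu. Completeness for a first-order abstract
separation logic. In \emph{APLAS}, 2016. arXiv:1608.06729.

\bibitem{leepark} W.~Lee and S.~Park. A proof system for separation logic with
magic wand. In \emph{POPL}, 2014.

\bibitem{lozes} \'E.~Lozes. Separation logic preserves the expressive power of
classical logic. In \emph{SPACE}, 2004.

\bibitem{rabin} M.~O. Rabin. Decidability of second-order theories and automata
on infinite trees. \emph{Trans. Amer. Math. Soc.}, 141:1--35, 1969.

\bibitem{reynolds} J.~C. Reynolds. Separation logic: A logic for shared mutable
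data structures. In \emph{LICS}, 2002.

\bibitem{robinson} J.~Robinson. Definability and decision problems in arithmetic.
\emph{J. Symbolic Logic}, 14(2):98--114, 1949.

\bibitem{thakur} A.~Thakur, J.~Breck, and T.~Reps. Satisfiability modulo
abstraction for separation logic with linked lists. In \emph{SPIN}, 2014.

\bibitem{vp} V.~Vafeiadis and M.~Parkinson. A marriage of rely/guarantee and
separation logic. In \emph{CONCUR}, 2007.

\end{thebibliography}

\appendix

\section{Narrow Disciplines}
\label{app:narrow}

\subsection*{Proof of Lemma~\ref{lem:core}}

Let $\C$ omit $P_d$ and the spider with $t$ legs, and let $h\in\C$ be connected.
A cycle of $h$ has at most $d$ locations. Every location reaches the root or the
cycle in fewer than $d$ steps. Moreover, every location has fewer than $t$
predecessors that lie off the cycle and have a predecessor themselves, since $t$
of them would give a spider. So at most $b=d(t+1)^d$ locations of $h$ have a
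predecessor.

Hence $h$ is obtained from a set $U$ of at most $b$ locations, and a heap $g$
with all its locations in $U$, by attaching $v(u)$ new leaves to each $u\in U$,
for some $v\in\mathbb{N}^U$. Up to renaming there are finitely many pairs
$(U,g)$. For each pair, the vectors $v$ that yield a heap outside $\C$ form an
upward closed set. By Dickson's lemma this set has finitely many minimal
elements. These finite data decide membership for connected heaps, and any $N_0$
greater than all their entries satisfies the second claim for connected heaps.
Both facts extend to arbitrary heaps, since a heap is in $\C$ iff its components
are.\qed

\subsection*{Proof of Lemma~\ref{lem:leaf}}

Put $N(A)=N_0+2$ for atoms, and
\begin{align*}
N(A\Rightarrow B)&=\max(N(A),N(B)), & N(\exists x.A)&=N(A)+1,\\
N(A*B)&=N(A)+N(B), & N(A\mimp B)&=N(B)+b .
\end{align*}
Let $h'=h\cup\{w\to u\}$, which is in $\C$ by Lemma~\ref{lem:core}. We use two
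symmetries. In $(s,h)$, the location $w$ can be exchanged with any other unused
location. In $(s,h')$, it can be exchanged with any other spare leaf pointing to
$u$. The proof is by induction on the formula, and atoms and $\Rightarrow$ are
immediate.

\begin{description}
\item[$\exists x.A$:] By the symmetries, a witness in either heap can be chosen
different from $w$. Naming it removes at most one spare leaf, so the induction
hypothesis applies.

\item[$A*B$:] In a splitting of $h$, the first part receives at least $N(A)$ of
the spare leaves at $u$, or the second receives at least $N(B)$. Add $w\to u$ to
that part. In a splitting of $h'$, the first part receives more than $N(A)$ of
them, or the second more than $N(B)$. By symmetry we may assume that this part
contains $w\to u$, and we delete that cell. In both directions the induction
hypothesis applies to the part that changes.

\item[$A\mimp B$:] By symmetry, it suffices to consider extensions of $h$ that
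avoid $w$. The same holds for $h'$. Indeed, an extension can touch a leaf only by
pointing to it, so by Lemma~\ref{lem:core} it touches at most $b$ of the spare
leaves at $u$. Now let $g$ avoid $w$. If $h'\circ g$ is defined, then so is
$h\circ g$. If $h\circ g$ is defined, then it has at least $N(B)$ spare leaves at
$u$. Hence $h'\circ g$ is defined, and the two heaps agree on $B$.\qed
\end{description}

\section{Observability of the Basic Tests}
\label{app:obs}

This appendix proves Lemma~\ref{lem:obs}. Let $\C$ be broad and not counting.
Recall that $P_2\in\C$.

\paragraph{Two alternatives.}
Call a heap \emph{local} if some location is touched by all its cells. Let $u$ be
a location of in-degree $i$ in some heap. The cells that touch $u$ form one of
four shapes:
\begin{itemize}
\item a star with $i$ cells, if $u$ is unallocated;
\item a loop with $i-1$ leaves pointing to it, if $u$ points to itself;
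\item the shape $Z_i$, a $2$-cycle with $i-1$ leaves pointing to $u$, if $u$ is on
a $2$-cycle;
\item otherwise the shape $Y_i$, a cell $u\to v$ with $i$ leaves pointing to $u$.
\end{itemize}
Each family is a chain under inclusion. If all obstructions are local, then a
heap is in $\C$ iff all these subheaps are. If in addition $Z_1\notin\C$, or $Y_i$
and $Z_i$ belong to $\C$ for the same $i\geq1$, then $\C$ is counting. So at least
one of the following holds.
\begin{description}
\item[$(\alpha)$] Some obstruction is not local.
\item[$(\beta)$] The $2$-cycle is in $\C$, and for some $i\geq 1$ exactly one of
$Y_i$ and $Z_i$ is in $\C$.
\end{description}

\paragraph{Conventions.}
The \emph{names} of a test are its parameters and the fresh names introduced for
it by Lemma~\ref{lem:fresh}. Auxiliary variables inside earlier tests are not
counted. A heap $e$ whose locations all have names is described by a separating
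conjunction of points-to atoms. For non-empty $h\in\C$ and such a non-empty $e$,
with disjoint domains, we can say that $h\cup e$ is an obstruction: $e$ cannot be
added to $h$, it can be added to every proper subheap of $h$, and every proper
subheap of $e$ can be added to $h$.

An \emph{in-marker} for a name $x$ is a cell $x\to u$, and an \emph{out-marker}
for $x$ is a cell $u\to x$. In both cases $u$ is the \emph{free end}, and it must
differ from all the names. Being a marker is observable once the address and
target tests are. Within a small heap, we single out cells by the names that they
touch.

\paragraph{Step 1: addresses.}
Let $z$ be fresh. A single cell has address $x$ iff $x\to z$ cannot be added. For
if its address is not $x$, the union is $P_2$ or a sum of two cells of $\C$.

\paragraph{Step 2: targets and paths.}
We show that the target test is observable, together with the test
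$\f{Path}(a,b)$, which says that $h$ is $a\to u\to b$ for some $u$, with $a,u,b$
distinct.

Suppose first that every obstruction is a cycle. Then $(\beta)$ fails, so some
cycle of length $m\geq 3$ is an obstruction. For $a\neq b$, let $e$ be a list of
$m-2$ cells from $b$ to $a$ through fresh names. A two-cell heap $h$ satisfies
$\f{Path}(a,b)$ iff its domain is disjoint from that of $e$ and $h\cup e$ is an
obstruction. A single cell has target $x$ iff it is $x\to x$ or can be extended
to a heap satisfying $\f{Path}(z,x)$, with $z$ fresh.

Now suppose that some obstruction $G$ is not a cycle. Then $G$ has a leaf $w$, and
it has at least two cells because $P_1\in\C$. Let $e$ be $G$ without the cell
$w\to u$ at $w$. Name $u$ by $x$, and name the other locations of $e$ freshly. A
single cell whose address is not $x$ has target $x$ iff $e$ cannot be added: the
union is a copy of $G$ in one case, and a sum of two heaps of $\C$ in the other.
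Since $x\mapsto x$ is an atom, this gives the target test. For $\f{Path}$ there
are two cases.

\emph{Case $(\alpha)$.} Choose a non-local obstruction $G$, and choose it to be a
tree if possible. A connected heap without a subheap $P_2$ is a star, a loop with
leaves pointing to it, or a $2$-cycle, and all of these are local. So $G$ has
cells $a\to u\to b$ with $a,u,b$ distinct. Name all locations of $G$ except $u$,
using fresh names besides $a$ and $b$. Let $K$ consist of the cells that touch
$u$, and let $e$ consist of the others. Then $e$ is non-empty, so $K\in\C$, and
every cell of $K$ is a marker.

Let $K'$ be a heap obtained from $K$ by choosing the free end of each marker
separately. We claim that $K'\cup e$ is an obstruction iff all the free ends
coincide. If they coincide, it is a copy of $G$. If not, it has as many cells as
$G$ but more locations. Then either it is disconnected, or it is a tree and $G$ is
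not. It is also non-local, because identifying the free ends maps it onto $G$. By
the choice of $G$, it is not an obstruction. This proves the claim.

So, for $a\neq b$, a heap satisfies $\f{Path}(a,b)$ iff it consists of an
in-marker for $a$ and an out-marker for $b$, and it can be extended to such a $K'$
for which $K'\cup e$ is an obstruction.

\emph{Case $(\beta)$.} Consider two markers $a\to u$ and $u'\to a$. Adding $i-1$
cells from fresh names to $a$ gives $Z_i$ if $u=u'$, and $Y_i$ otherwise. Exactly
one of these is in $\C$, so being a $2$-cycle through $a$ is observable. Next
consider markers $a\to u$ and $u'\to b$, with $a\neq b$. If $u\neq u'$, one can add
a cell that completes a $2$-cycle through $a$. If $u=u'$ one cannot, because $u$
is allocated. This defines $\f{Path}(a,b)$.

\paragraph{Step 3: paths with one named end.}
Let $\f{Out}(b)$ say that $h$ is $w\to u\to b$ for some $w$ and $u$, with $w,u,b$
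distinct. We can require that $h$ consists of an out-marker $u\to b$ and a cell $c$
that avoids $b$. Then $c$ either points to $u$ or avoids $u$, and we must tell
which.

\emph{Case 1: some tree is not in $\C$.} Adding a cell from its root to a new
location gives a tree outside $\C$ whose root has exactly one predecessor. Let $G$
be a smallest such tree. It has at least three cells, so it contains cells
$w\to u\to b$ where $w$ is a leaf. By minimality,
$G^-=G\setminus\{w\to u\}$ is in $\C$.

Give fresh names to the locations of $G$ other than $w,u,b$. We try to add to $h$
all cells of $G$ that avoid $u$, together with an in-marker for each predecessor
$a\neq w$ of $u$ in $G$. We require each of these in-markers to form
$\f{Path}(a,b)$ with the out-marker for $b$. If $c$ points to $u$, the union is a
copy of $G$. Otherwise it is $c+G^-$, which is in $\C$. So $\f{Out}(b)$ holds iff
the attempt fails.

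In the remaining cases all trees are in $\C$, and we have one more test. Let
$\f{At}(x)$ say that $h$ consists of an in-marker $x\to v$ and a cell with address
$v$. A two-cell heap containing an in-marker $x\to v$ satisfies $\f{At}(x)$ iff no
cell can be added that forms $\f{Path}(x,z)$ with the marker, for fresh $z$.
Indeed, if $v$ is unallocated then its component is a tree, and it remains a tree
when $v\to z$ is added.

\emph{Case 2: all trees are in $\C$, and some obstruction $G$ has a leaf $w$ whose
target $u$ does not point to itself.} As $G$ is not a tree, it has a cell
$u\to b$, and $w,u,b$ are distinct. We argue as in Case~1. The only difference is
that $b$ may be a predecessor of $u$. In that event we require the in-marker for
$b$ to form $\f{At}(b)$ with the out-marker for $b$.

\emph{Case 3: otherwise.} Every obstruction is now a cycle, or a loop with leaves
pointing to it. So $(\beta)$ fails, and a cycle of some length $m\geq 3$ is an
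obstruction. Let $e$ consist of $m-3$ cells leading from $b$ through fresh names
to a name $a$, where $a=b$ and $e=\epsilon$ if $m=3$. We claim that $c$ points to
$u$ iff both of the following hold:
\begin{enumerate}
\item[(i)] to $c$ alone, one can add an in-marker for a fresh $x$ that forms
$\f{At}(x)$ with $c$;
\item[(ii)] to $h$, one cannot add $e$ together with an in-marker for $a$ that
forms $\f{At}(a)$ with $c$.
\end{enumerate}
If $c$ points to $u$, then (i) holds, and the union in (ii) is an $m$-cycle. If
$c$ avoids $u$ and is not a loop, that union is a list, so (ii) fails. If $c$ is a
loop, the union is a list leading into a loop. The only obstruction that it could
contain is the loop with one leaf, and (i) says that this heap is in $\C$. So (i)
or (ii) fails.

\paragraph{Step 4: unnamed shapes.}
In this step $x,z,z'$ are fresh. A single cell is a copy of $P_1$ iff it can be
extended to a heap satisfying $\f{Out}(z)$. So we can exclude loops, and we do so
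from now on. A two-cell heap is then $2P_1$, $P_2$, $V$ or a $2$-cycle.

Say that a heap \emph{takes two out-markers} if one can add out-markers for $z$
and $z'$ so that the result has subheaps satisfying $\f{Out}(z)$ and
$\f{Out}(z')$. This requires two distinct unallocated targets. Among the four
shapes, exactly $2P_1$ takes two out-markers. So $2P_1$ is observable.

Consider an in-marker $x\to u$ together with a cell $c$ that avoids $x$. Then $c$
avoids $u$ iff one can add an out-marker for $z$ that forms $\f{Path}(x,z)$ with
the in-marker and does not form $\f{Out}(z)$ with $c$. So we can observe whether a
cell touches the free end of an in-marker.

Next we separate $P_2$ from $V$ and the $2$-cycle. If $P_3\in\C$, then $P_2$ is
the only one of the three to which one can add an out-marker that forms
$\f{Out}(z)$ with exactly one of the two cells. If $P_3\notin\C$, then $\C$
contains all spiders. For $x\to u$ and $c$ as above, $c$ then has address $u$ iff
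$z\to x$ cannot be added. In this case $P_2$ is the only one of the three shapes
to which one can add an in-marker whose free end is touched by exactly one of the
two cells and is the address of neither. So $P_2$ is observable.

If $\C$ contains all spiders, one can add to $V$ an in-marker whose free end is
touched by exactly one of the two cells. This is impossible for a $2$-cycle, so
$V$ is observable.

Finally, the test for $P_3$ is $\bot$ if $P_3\notin\C$. Suppose that $P_3\in\C$,
and consider a three-cell heap whose two-cell subheaps are all $P_2$ or $2P_1$,
with both shapes occurring. It is $P_3$ or $P_2+P_1$, and only the latter takes
two out-markers. So $P_3$ is observable.\qed

\section{Construction of the Registers}
\label{app:reg}

This appendix proves Lemma~\ref{lem:reg}. With the basic tests and the connective
$*$, we can say of an arbitrary heap that $x\in\dom$, that $x\in\ran$, and that it
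avoids $x$. We can also constrain its subheaps of any fixed size. For example,
$\f{Match}$ says that every one-cell subheap is $P_1$ and every two-cell subheap
is $2P_1$, so it defines the matchings. Let $\nu(g)$ be the largest number of
cells in a matching contained in $g$.

A \emph{scratch} heap is one that avoids all names, except possibly two names
$x_0,y_0$ that occur only in the list case. Let $\f{Scr}$ express this. In each
case below, part~2 of the lemma holds because the only subheap of $X+g$ that
satisfies $\f{Reg}_i$, and whose complement avoids $x_i$, is $X$. For the same
reason, the formula
\[
\f{All}_i(A,B)=\neg\big(\text{``avoids $x_i$''}*(\f{Drop}_i\,A\land\neg B)\big)
\]
holds at $X+g$ iff $X+g'$ satisfies $B$ for every subheap $g'$ of $g$ that
satisfies $A$.

In each case we construct a formula $\f{Le}_i$ with the following property.
\begin{quote}
$(\star)$\quad If $X$ is an $i$-register of value $n$ and $g$ is a scratch
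matching with $r$ cells, then $X+g$ satisfies $\f{Le}_i$ iff $r\leq n$.
\end{quote}
We put $\f{Few}_i=\f{All}_i(\f{Match},\f{Le}_i)$. For every scratch heap $g$, this
formula holds at $X+g$ iff $\nu(g)\leq n$.

\subsection{Disciplines that Contain All Lists}

Here $\C$ contains all sums of lists. The names are $z_1,\dots,z_4$, and $x_i,y_i$
for $0\leq i\leq p$.

\paragraph{Shapes.}
Call a heap \emph{linear} if every one-cell subheap is $P_1$ and every two-cell
subheap is $P_2$ or $2P_1$. Its components are then lists or cycles. Let $h$ be
linear and avoid $z_1,z_2$, and let $t\in\{1,2\}$. Then at least $t$ components of
$h$ are lists iff one can add $t$ cells, with addresses $z_1,\dots,z_t$, so that
the result is linear, has neither $z_1$ nor $z_2$ in its range, and has each of
$z_1,\dots,z_t$ in the domain of some subheap $P_2$. Indeed, these conditions say
that the new cells point to the first locations of different lists.

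We can therefore define the following formulae.
\begin{itemize}
\item $\f{Lists}$: the heap is linear and avoids $z_1,z_2$, and every non-empty
subheap has a component that is a list. This defines the sums of lists that avoid
$z_1,z_2$.
\item $\f{List}$: the heap satisfies $\f{Lists}$ and has exactly one component.
\item $\f{Ls}(x,y)$: the heap satisfies $\f{List}$, with $x\in\dom\setminus\ran$
and $y\in\ran\setminus\dom$.
\end{itemize}
Suppose that a heap satisfies $\f{Lists}$ and avoids $z_3,z_4$. It has a component
$P_t$ iff one can add two cells so that the result satisfies $\f{Lists}$ and has a
subheap with $t+2$ cells satisfying $\f{Ls}(z_3,z_4)$. We can also forbid all
lists longer than a given bound. So for each finite set $S$ there is a formula
$\f{Only}_S$ that defines the sums of lists with lengths in $S$ avoiding
$z_1,\dots,z_4$.

\paragraph{Registers.}
Let $\f{Reg}_i$ say that the heap has at least eight cells, avoids all names other
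than $x_i$ and $y_i$, and satisfies
\[
\f{Ls}(x_i,y_i)\land
\big((\f{Only}_{\{2\}}\land x_i\in\dom)*(\f{Only}_{\{2\}}\land y_i\in\ran)\big).
\]
The two factors alternate along the list in blocks of two cells, beginning with
the first factor and ending with the second. So the registers are the lists of
length $4n$ with $n\geq 2$, subject to the conditions on names. The value of such
a register is $n$.

Put $\f{Env}=\f{Lists}$. If two lists have disjoint domains and their union is a
sum of lists, a common location must be the first location of one and the last of
the other. This is impossible when their ends are distinct names, which gives
part~1.

\paragraph{Comparison.}
Put $\f{Bal}=\f{Only}_{\{3\}}\sept\f{Only}_{\{2,6\}}$. Consider a sum of $r$
copies of $P_1$ and $q$ copies of $P_2$ that avoids $z_1,\dots,z_4$. We claim that
it satisfies $\f{Bal}$ iff $r\leq q$. If $r\leq q$, join each $P_1$ to its own
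$P_2$ by three new cells. Conversely, each list in the result consists of old
components, of length $1$ or $2$, alternating with new ones, of length $3$. So a
list of length $2$ is an old $P_2$. A list of length $6$ contains exactly one new
component, and hence one old $P_1$ and one old $P_2$. The claim follows. Now put
\[
\f{Le}_i=(\f{Only}_{\{2\}}\land y_i\in\ran)*(\f{Only}_{\{1,2\}}\land\f{Bal}).
\]
We check $(\star)$. If $r\leq n$, give every second block of two cells of $X$ to
the first factor. What remains is a sum of $r$ copies of $P_1$ and $n$ copies of
$P_2$. Conversely, in any splitting as in $\f{Le}_i$, the first factor lies within
$X$ and contains its last cell. So the second factor has at least $r$ components
$P_1$. Each of its components $P_2$ lies in $X$ and is followed by two cells of
the first factor, so there are at most $n$ of them. Hence $\f{Bal}$ gives
$r\leq n$.

\paragraph{Product.}
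Let $\f{Prod}_{ijl}$ be
$(\f{Ls}(x_0,y_0)\land\f{Scr})\sept(\f{Lists}\land(A_1*A_2))$, where
\begin{align*}
A_1&=(\f{Drop}_i\,\f{Match})\land\f{Le}_i,\\
A_2&=(\f{Drop}_l\,\f{All}_j(\f{List},\f{Few}_j))\land(\f{Drop}_j\,\neg\f{Few}_l).
\end{align*}
The added list is a separate component, as in part~1. The factor $A_1$ receives
the $i$-register, and $A_2$ receives the other two. So the formula says that some
list splits into a matching with at most $k$ cells and a remainder $g$, where
every component of $g$ has $\nu\leq m$, and $\nu(g)>n$. Since $g$ has at most
$k+1$ components, this implies $n<(k+1)m$. Conversely, take $k+1$ blocks of $2m$
cells, separated by $k$ single cells. The blocks form a remainder with
$\nu(g)=(k+1)m$. Thus part~3 holds with $\delta=1$.

\subsection{Disciplines that Contain All Spiders}

Here $\C$ contains every subheap of a sum of spiders, and the test for $V$ is
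available. The names are $z$ and $x_1,\dots,x_p$.

\paragraph{Shapes.}
Each of the following three formulae requires every one-cell subheap to be $P_1$.
\begin{itemize}
\item $\f{Star}$: the heap is non-empty, and every two-cell subheap is $V$.
\item $\f{Stars}$: every two-cell subheap is $V$ or $2P_1$.
\item $\f{Spid}$: every two-cell subheap is $V$, $P_2$ or $2P_1$; no subheap is
$P_3$; and every three-cell subheap that contains $P_2$ also contains $2P_1$.
\end{itemize}
The first two define stars and sums of stars. The third excludes cycles, lists of
length three, and allocated locations with two predecessors. So it defines the
subheaps of sums of spiders.

Let $h$ satisfy $\f{Spid}$ and avoid $z$. Call a cell \emph{isolated} if it is a
whole component. We use two more formulae.
\begin{itemize}
\item $\f{Iso}$: one can add a cell with target $z$ so that the result satisfies
$\f{Spid}$ and has a subheap $P_2$ touching $z$. This holds iff $h$ has an
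isolated cell.
\item $\f{Thin}$: one can add a cell with address $z$ so that the result satisfies
$\f{Spid}$, and $z$ is touched by a subheap $V$ but by no star with four cells.
This holds iff $h$ has a root of in-degree at most two.
\end{itemize}

\paragraph{Registers.}
Let $\f{Reg}_i$ say that the heap satisfies $\f{Star}$, has at least three cells,
has $x_i$ in its range, and avoids the other names. Its value is its number of
cells minus one. Put $\f{Env}=\f{Stars}$. In a sum of stars, cells with different
targets have no location in common, which gives part~1.

\paragraph{Comparison.}
Put
\[
\f{Bal}=(\f{Match}\land\text{``avoids $z$''})\sept(\f{Spid}\land\neg\f{Thin}).
\]
Consider a sum of $r$ isolated cells and $q$ larger stars that avoids $z$. We
claim that it satisfies $\f{Bal}$ iff $r\leq q$. If $r\leq q$, let the target of
each isolated cell point to the root of its own larger star, and give every unused
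larger star one new leaf.

For the converse, note that the new cells form a matching, so each location gains
at most one predecessor. Every root of the result has in-degree at least three, so
it is the root of an old larger star. The target of an old isolated cell is
therefore no longer a root. It is the address of a new cell, which points to a
root because there is no $P_3$. Different new cells point to different roots, so
$r\leq q$. This proves the claim. Now put
\[
\f{Le}_i=\f{Scr}\sept
\big(\f{Spid}\land\neg\f{Iso}\land\f{Drop}_i(\f{Stars}\land\neg\f{Bal})\big).
\]
We check $(\star)$. If $r\leq n$, give a new predecessor to each of the $n+1$
leaves of $X$ and to each target of $g$. No cell is then isolated. After $X$ is
dropped, there remain $n+1$ isolated cells and $r$ copies of $V$, so $\f{Bal}$
fails.

Conversely, suppose that $\f{Le}_i$ holds, and let $T$ be the sum of stars that
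remains after $X$ is dropped. An isolated cell of $T$ was not isolated before, so
it touches a leaf of $X$. Thus $T$ has at most $n+1$ isolated cells. The cells of
$g$ do not touch $X$, so they lie in larger stars of $T$, and in $r$ different
ones. Since $\f{Bal}$ fails at $T$, we get $r<n+1$.

\paragraph{Counting locations.}
Let $\f{Sep}_i$ say that every two-cell subheap in which exactly one cell points
to $x_i$ is $2P_1$, and put
\[
\f{Small}_i=(\f{Match}\land\f{Scr})\mimp
\big(\f{Spid}\land\neg\f{Iso}\land\f{Sep}_i\Rightarrow\f{Few}_i\big).
\]
Let $X$ be an $i$-register of value $n$, and let $g$ be a scratch sum of stars
with $t$ locations. We claim that $X+g$ satisfies $\f{Small}_i$ iff $t\leq n$.
Suppose that a matching $g'$ is added and the three hypotheses hold. A cell of
$g'$ is not isolated, and it shares no location with $X$ or with the other cells
of $g'$. So it touches a location of $g$, and hence $\nu(g\cup g')\leq t$. This
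bound is attained when $g'$ gives every location of $g$ one new predecessor, and
that choice satisfies the three hypotheses. The claim follows.

\paragraph{Product.}
Let $\f{Prod}_{ijl}$ be $\f{Scr}\sept(\f{Stars}\land B_1\land B_2\land B_3)$, where
\begin{align*}
B_1&=\f{Drop}_j\,\f{Drop}_l\,\f{Few}_i,\\
B_2&=\f{Drop}_i\,\f{Drop}_l\,\f{All}_j(\f{Star},\f{Small}_j),\\
B_3&=\f{Drop}_i\,\f{Drop}_j\,\neg\f{Small}_l .
\end{align*}
The added heap is a sum of stars, and it shares no location with the registers.
For a sum of stars, $\nu$ is the number of stars. So the formula says that there
is a sum of at most $k$ stars, each with at most $m$ locations, that has more than
$n$ locations in total. As $m\geq 2$, this holds iff $n<km$. Thus part~3 holds
with $\delta=0$, and the proof of Lemma~\ref{lem:reg} is complete.\qed

\end{document}
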